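\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Mean}{Mean}

\begin{document}

\title{The Exact Fuel Threshold for Consensus of Conservative or Confined Nonlinear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how much \emph{fuel} $N$ identical nonlinear control-affine agents with bounded inputs need in order to reach consensus in finite time. Two classes are treated. \emph{Conservative} agents are strongly accessible and have a volume-preserving drift whose compact invariant sets exhaust the state space. \emph{Confined} agents have an arbitrary smooth drift, remain in a compact set, and satisfy the rank condition for controllability of the linearization. For both classes, consensus is possible above an exact fuel threshold and impossible below it. The threshold is the Chebyshev radius of the initial states for a distance defined by storage functions that oscillate only at combinations of Koopman eigenfrequencies of the drift. For conservative agents these are finite sums of Koopman eigenfunctions, the threshold is independent of the input bound, and it vanishes if the drift is weakly mixing. In general, subgroups of a fixed size determine neither the threshold nor the minimum time. Nevertheless, for initial states in a compact set and a fixed fuel margin, the minimum time is bounded independently of $N$. The distance is computed in closed form for anharmonic oscillators and for fully actuated tumbling spacecraft.
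\end{abstract}

\begin{IEEEkeywords}
Nonlinear systems, Constrained control, Optimal control, Multi-agent systems, Koopman operator.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} question of when identical systems can be brought to move as one goes back to Huygens' pendulum clocks. In control theory it became the consensus problem, whose early results relate agreement to the connectivity of a graph \cite{jlm,ofm}. Later work asked how fast agents with bounded inputs can agree, and computed the optimal meeting point from their attainable sets \cite{nb,hc,mpc}. This article considers whether \emph{nonlinear} agents can agree at all when each has a \emph{finite supply of fuel}.

Rautela, Patil, Mulla and Kar \cite{rpmk} answered this question for double integrators. With a budget $\beta$ per agent, consensus is possible if the initial velocities spread over less than $2\beta$, and impossible if they spread over more. They also settled the equality case, and used Helly's theorem to show that a triplet of agents determines the minimum time. They list nonlinear dynamics as future work. One of their motivating applications, the attitude alignment of spacecraft, is nonlinear as soon as more than one axis is involved.

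For nonlinear agents, attainable sets need not be convex and their boundaries are rarely known. The answer also changes in kind. Two harmonic oscillators in antiphase need a budget proportional to their amplitude, but we will see that after an arbitrarily small hardening of the spring any positive budget suffices. The task is therefore to identify which disagreements the drift can remove for free, and to price the others exactly.

Several earlier ideas bear on this task. A recurrent drift and a rank condition imply controllability \cite{lobry,bonnard}, and ergodic properties of the drift can be exploited by small inputs \cite{sogy,mezic}. In time-free orbit transfer it is classical that burns can be split over many revolutions and that phasing is free \cite{marec}. These results do not give a general formula for the fuel needed to arrive \emph{simultaneously}. The closest work is in topological dynamics. Easton \cite{easton} studied pseudo-orbits whose jumps have a small sum, and Fathi and Pageault \cite{fp} related them to Lipschitz Lyapunov functions; see also \cite{bsw}. Akin and Wiseman \cite{aw} proved that a system which is transitive in this sense is either mixing in the same sense or has a nontrivial equicontinuous factor. In our terms, this is a discrete-time, fully actuated criterion for a zero threshold, and our use of an invariant pseudometric follows this line of work. We also borrow storage functions from \cite{willems}, long-time limits of the cost from weak KAM theory (see \cite{al} for control systems), and the almost periodicity argument for contraction semigroups from \cite{ds}.

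The article makes three contributions, all for the conservative or confined agents of Assumption \ref{as}: 1) we prove that the fuel threshold is
\[
\beta^*=\inf_{y}\ \max_{1\le i\le N} d(x_{i0},y),
\]
where $d$ is defined by storage functions whose frequencies are generated by Koopman eigenfunctions (Theorem \ref{thm:main}), and we show that for conservative agents the eigenfunctions are the only obstruction (Theorem \ref{thm:koop}); 2) we show that the reduction to triplets has no general analogue (Proposition \ref{prop:helly}), while a fixed fuel margin still bounds the minimum time on compact sets independently of $N$ (Theorem \ref{thm:time}); 3) we compute $d$ in closed form for asymmetric rigid spacecraft with three torques and Euclidean fuel cost (Theorem \ref{thm:rigid}). As in \cite{rpmk}, the inputs are open loop and may depend on all initial states. The case $\beta=\beta^*$ is not decided.

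\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}
Let $M$ be a connected smooth $n$-dimensional manifold with a Riemannian distance $\dist$. The agents obey
\begin{equation}\label{sys}
\dot x_i=f(x_i)+g_{u_i}(x_i),\quad x_i(0)=x_{i0},\quad i=1,\dots,N,
\end{equation}
where $g_v:=\sum_{j=1}^m v_jg_j$ and $f,g_1,\dots,g_m$ are smooth vector fields. Fix any norm on $\R^m$ and a bound $\bar u>0$. A measurable input is \emph{admissible} if $\|u(t)\|\le\bar u$ a.e., and its fuel is $F(u):=\int\|u(t)\|\,dt$. All inputs below are admissible.

We write $e^{tY}$ for the flow of a vector field $Y$, and $\phi_t:=e^{tf}$. Each $g_v$ is taken to be complete, and solutions of \eqref{sys} to exist for all positive and negative times.

\begin{assumption}\label{as}
The initial states lie in a set $X\subseteq M$, and one of the following holds.

(A) \emph{Conservative agents.} $X=M$. The flow $\phi_t$ preserves a smooth positive density, and every compact set lies in a compact $\phi$-invariant set. The Lie algebra generated by the fields $\ad_f^kg_j$, $k\ge0$, $1\le j\le m$, has rank $n$ everywhere.

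(B) \emph{Confined agents.} $X$ is compact and forward invariant under all admissible inputs. The fields $\ad_f^kg_j$ span the tangent space at every point of $X$.
\end{assumption}

The rank condition in (A) is strong accessibility \cite{sj}. It allows underactuated agents with uncontrollable linearization. Case (B) allows dissipation, limit cycles and several attractors. There, completeness can always be arranged by cutting off the fields away from $X$.

\begin{definition}
The \emph{attainable set} $\A^\beta(T,x)$ consists of the states reached from $x$ at time $T$ by inputs with $F(u)\le\beta$. \emph{Consensus is possible with budget $\beta$} if $\bigcap_i\A^\beta(T,x_{i0})\ne\emptyset$ for some finite $T$.
\end{definition}

Agents that have met stay together with zero input. Hence a nonempty intersection stays nonempty at all later times.

\begin{prob}
Find the \emph{fuel threshold} $\beta^*\in[0,\infty]$, the infimum of the budgets with which consensus is possible.
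\end{prob}

\subsection{Preliminaries}
By Gronwall's inequality, solutions on a bounded time interval depend continuously on the initial state and on the input in $L^1$, uniformly for initial states in a compact set. We use this freely, along with the next two standard lemmas.

\begin{lemma}\label{lem:geo}
(i) \cite{krener}, \cite[Ch.~8]{as} Let a family of complete smooth vector fields on a $k$-dimensional manifold generate a Lie algebra of rank $k$ everywhere. For every point $p$ and $\eps>0$ there are members $Y_1,\dots,Y_k$ such that $\sigma\mapsto e^{\sigma_kY_k}\cdots e^{\sigma_1Y_1}p$ has rank $k$ at some $\sigma\in(0,\eps)^k$.

(ii) \cite[Sec.~2.1]{am} If $Y$, $Y'$ and $Y+Y'$ are smooth and complete, then $(e^{Y/k}e^{Y'/k})^k\to e^{Y+Y'}$ pointwise as $k\to\infty$.
\end{lemma}

A continuous map $p$ from $\R$ to a Banach space is \emph{almost periodic} if its translates are precompact for uniform convergence on $\R$. In particular, this holds if $p$ has precompact range and
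\begin{equation}\label{iso}
\|p(t+s)-p(t'+s)\|\le\|p(t)-p(t')\|\quad\forall s,t,t'\in\R.
\end{equation}
Let $\Mean$ denote the long-time average. The \emph{exponents} of $p$ are the real $\omega$ with $\Mean_t e^{\ii\omega t}p(t)\neq0$. Put $\Delta_p(\tau):=\sup_t\|p(t+\tau)-p(t)\|$.

\begin{lemma}\label{lem:ap}\cite[Chs.~1--3]{lz}
Let $p$ and $q$ be almost periodic.

(i) There are nonnegative trigonometric polynomials $K_j$ of mean one such that $p_j(t):=\Mean_sK_j(s)p(t+s)$ converges uniformly to $p$. Each $p_j$ is a trigonometric polynomial whose exponents are exponents of $p$.

(ii) If $\Delta_p\le\Delta_q$, the exponents of $p$ lie in the additive group generated by those of $q$.
\end{lemma}

Let $\cM$ be the closure of the union of the supports of all $\phi$-invariant probability measures with compact support in $X$. This set is $\phi$-invariant. In case (A), restricting the invariant volume to compact invariant sets shows that $\cM=M$.

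\begin{definition}
A \emph{Koopman eigenfunction} with frequency $\omega\in\R$ is a nonzero continuous $\psi:\cM\to\mathbb C$ with $\psi\circ\phi_t=e^{\ii\omega t}\psi$ for all $t$. The additive group generated by these frequencies is denoted by $\Lambda$.
\end{definition}

\begin{definition}
A \emph{storage function} is a continuous $h:\R\times X\to\R$ such that
\begin{equation}\label{diss}
h(t+T,x(T))\le h(t,x(0))+F(u)
\end{equation}
for all $t\in\R$, $T\geq0$, and trajectories on $[0,T]$ starting in $X$. It is \emph{trigonometric} if
\begin{equation}\label{trig}
h(t,x)=\sum_{\omega\in\Omega}e^{-\ii\omega t}\psi_\omega(x)
\end{equation}
with $\Omega\subset\R$ finite and each $\psi_\omega$ continuous. If also $\Omega\subseteq\Lambda$, it is a \emph{certificate}. Define
\begin{equation}\label{d}
d(x,y):=\sup\{h(0,y)-h(0,x)\mid h\text{ is a certificate}\}.
\end{equation}
\end{definition}

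The function $d$ is nonnegative and satisfies the triangle inequality. In case (B) it may be asymmetric or infinite.

\begin{lemma}\label{lem:cert}
(i) The coefficients of a trigonometric storage function satisfy $\psi_\omega\circ\phi_s=e^{\ii\omega s}\psi_\omega$ on $\cM$.

(ii) Let $h$ be a storage function such that $p(t):=h(t,\cdot)-h(0,\cdot)$ is almost periodic in the space $C_b(X)$ of bounded continuous functions. Let $q(t):=p(t)|_{\cM}$. If $\Delta_p\le\Delta_q$, then $h(0,y)-h(0,x)\le d(x,y)$ for all $x,y\in X$.
\end{lemma}
\begin{proof}
(i) Fix $s\ge0$. By \eqref{diss} with $u=0$, the trigonometric polynomial $t\mapsto h(t,x)-h(t+s,\phi_sx)$ is nonnegative. Its mean $\psi_0(x)-\psi_0(\phi_sx)$ is thus a nonnegative continuous function of $x$. This function has zero integral for every measure in the definition of $\cM$, so it vanishes on $\cM$. A nonnegative trigonometric polynomial with mean zero is zero. Comparing coefficients gives the claim for $s\ge0$, and invariance of $\cM$ gives it for $s<0$.

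(ii) The functions $h_j(t,x):=\Mean_sK_j(s)h(t+s,x)$ are averages of time translates of $h$, so they satisfy \eqref{diss}. They are trigonometric and converge uniformly to $h$. By (i), their restrictions to $\cM$ have exponents in $\Lambda$, and hence so does $q$. By Lemma \ref{lem:ap}(ii), so does $p$. Thus every $h_j$ is a certificate, and we let $j\to\infty$.
\end{proof}

\subsection{Attainable Set Characterization: Conservative Agents}
Assume (A) throughout this subsection. For an input $u$ supported in $[0,T]$, define a diffeomorphism of $M$ by
\[
Z_u(x):=\phi_{-T}(x(T)),\qquad x(0)=x.
\]
It does not depend on the choice of $T$. The relation $y=Z_ux$ says that the agent starting at $x$ joins the free trajectory of $y$. If $w$ acts after $u$, and $u^\tau(t):=u(t-\tau)$ is supported in $[0,\infty)$, then
\begin{equation}\label{rules}
Z_{u+w}=Z_wZ_u,\qquad Z_{u^\tau}=\phi_{-\tau}Z_u\phi_\tau.
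\end{equation}
For $v\neq0$, let $w_k$ be the constant input $\bar u v/\|v\|$ on $[0,\|v\|/(k\bar u)]$. Lemma \ref{lem:geo}(ii) gives
\begin{equation}\label{trotter}
(Z_{w_k})^k\to e^{g_v}\ \text{pointwise},\qquad kF(w_k)=\|v\|.
\end{equation}

We compare the agent with an idealized one that can apply impulses at arbitrary times and in \emph{any order}. A \emph{word} is a finite composition of maps $\phi_{-t_l}e^{g_{v_l}}\phi_{t_l}$ with $t_l\in\R$ and $v_l\in\R^m$. Its cost is $\sum_l\|v_l\|$. Let $\rho(x,y)$ be the infimum of the costs of the words that map $x$ to $y$.

\begin{lemma}\label{lem:rho}
The function $\rho$ is a finite continuous pseudometric. It satisfies $\rho(\phi_tx,\phi_ty)=\rho(x,y)$ and $\rho(x,Z_ux)\le F(u)$.
\end{lemma}
\begin{proof}
Costs add under composition, and they are unchanged by inversion and by conjugation with $\phi_t$. This gives the triangle inequality, symmetry and invariance.

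The field $\phi_t^*g_j$ has flow $s\mapsto\phi_{-t}e^{sg_j}\phi_t$, and its $k$th derivative in $t$ at $0$ is $\ad_f^kg_j$. Let $E\subseteq T_xM$ be the value at $x$ of the Lie algebra generated by all $\phi_t^*g_j$. An iterated bracket of $\phi_{t_1}^*g_{j_1},\dots,\phi_{t_r}^*g_{j_r}$ at $x$ is a smooth $E$-valued function of $(t_1,\dots,t_r)$. Its partial derivatives at $0$ therefore lie in $E$, and (A) gives $E=T_xM$.

Apply Lemma \ref{lem:geo}(i) to these fields, and follow the resulting map by the inverse of the word at which it has full rank. This covers a neighborhood of $x$ by words of cost $O(\eps)$. Hence $\rho(x,y)\to0$ as $y\to x$. Since $M$ is connected, $\rho$ is finite, and it is continuous by the triangle inequality.

If $u\equiv v$ on $[0,s]$, then $Z_u$ is the pointwise limit of $\phi_{-s}(\phi_{s/k}e^{g_{sv/k}})^k$, which is a word of cost $F(u)$. Thus $\rho(x,Z_ux)\le F(u)$. The bound extends to step inputs by \eqref{rules}, and to all inputs by approximation in $L^1$.
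\end{proof}

\begin{lemma}\label{lem:acc}
Let $U$ be a neighborhood of $x$, and let $S\ge0$ and $\eps>0$. There are $p\in U$ and an open neighborhood $W$ of $(x,p)$ such that each $(x',p')\in W$ satisfies $p'=Z_ux'$ for some $u$ supported in $[S,S+1]$ with $F(u)\le\eps$.
\end{lemma}
\begin{proof}
By \eqref{rules} we may take $S=0$. The fields $\partial_t+f+g_v$ with $\|v\|\le\bar u$ generate a Lie algebra of rank $n+1$ on $\R\times M$. Lemma \ref{lem:geo}(i) gives step inputs $u_\sigma$, with step lengths $\sigma$, for which the map from $\sigma$ to the final time and state has rank $n+1$ at some arbitrarily small positive $\sigma^0$. Composing with the submersion $(t,z)\mapsto\phi_{-t}z$ shows that $\sigma\mapsto Z_{u_\sigma}x$ has rank $n$ at $\sigma^0$. Thus $(x',\sigma)\mapsto(x',Z_{u_\sigma}x')$ is a submersion near $(x,\sigma^0)$, and so it is open there. Take $\sigma^0$ small and $p=Z_{u_{\sigma^0}}x$.
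\end{proof}

The next lemma is the main step. It shows that the real agent, which must act in chronological order and with bounded input, loses nothing against the idealized one.

\begin{lemma}\label{lem:dense}
Every nonempty open set $O\subseteq\{y\mid\rho(x,y)<\beta\}$ contains a nonempty open set $O'$ such that $\phi_TO'\subseteq\A^\beta(T,x)$ for all large $T$.
\end{lemma}
\begin{proof}
Call a homeomorphism $\gamma$ of $M$ \emph{imitable at cost $c$} if the following holds. For every nonempty open $U$, $S\ge0$ and $\eps>0$, there are $S'>S$ and a nonempty open $V\subseteq\gamma U$ such that each point of $V$ equals $Z_ua$ for some $a\in U$ and some $u$ supported in $[S,S']$ with $F(u)\le c+\eps$.

\emph{Step 1: $Z_w$ is imitable at cost $F(w)$.} Follow $w$ by the correction of Lemma \ref{lem:acc}. This gives a nonempty open set $W\subseteq U\times Z_wU$ such that each $(a,b)\in W$ satisfies $b=Z_ua$, where $F(u)\le F(w)+\eps$ and $u$ is supported in a fixed interval $[0,S_0]$. Shrink $W$ so that it lies in $K\times K$ with $K$ compact and invariant.

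The map $\phi_1\times\phi_1$ preserves the finite product volume on $K\times K$. By Poincar\'e recurrence, there are $\tau\ge S$ and $(a,b)\in W$ with $(\phi_\tau a,\phi_\tau b)\in W$. Hence
\[
V:=\{b'\mid (a,b')\in W,\ (\phi_\tau a,\phi_\tau b')\in W\}
\]
is a nonempty open subset of $Z_wU$. For $b'\in V$ we have $\phi_\tau b'=Z_u\phi_\tau a$ with $u$ as above. By \eqref{rules}, $b'=Z_{u^\tau}a$, and $u^\tau$ is supported in $[\tau,\tau+S_0]$.

\emph{Step 2: composition.} Let $\gamma_1,\gamma_2$ be imitable at costs $c_1,c_2$. Apply the definition to $\gamma_1$ with $(U,S,\eps/2)$, and then to $\gamma_2$ with the resulting $(V,S',\eps/2)$. The two inputs do not overlap in time, so $\gamma_2\gamma_1$ is imitable at cost $c_1+c_2$.

\emph{Step 3: limits.} Let each $\gamma_k$ be imitable at cost $c$, and let $\gamma_k$ converge pointwise to a homeomorphism $\gamma$. For large $k$, the open set $U\cap\gamma_k^{-1}(\gamma U)$ is nonempty. Applying the definition to $\gamma_k$ and this set shows that $\gamma$ is imitable at cost $c$.

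\emph{Step 4: conjugation.} If $\gamma$ is imitable at cost $c$, so is $\phi_{-t}\gamma\phi_t$. Indeed, apply the definition to $\gamma$ with $(\phi_tU,S+|t|,\eps)$, and replace $V$ by $\phi_{-t}V$ and each $u$ by $u^t$.

By \eqref{trotter} and Steps 1--3, $e^{g_v}$ is imitable at cost $\|v\|$. By Steps 2 and 4, every word is imitable at its own cost.

Now choose a word $\gamma$ of cost $c<\beta$ with $\gamma x\in O$, and let $\eps=(\beta-c)/2$. Lemma \ref{lem:acc} gives a nonempty open set $U\subseteq\gamma^{-1}O$ of points $Z_ux$, with $u$ supported in $[0,1]$ and $F(u)\le\eps$. Imitating $\gamma$ with $(U,1,\eps)$ gives the required set $O'=V$.
\end{proof}

\begin{lemma}\label{lem:dual}
The certificates are exactly the functions $h(t,x)=H(\phi_{-t}x)$, where $H$ is a real-valued finite sum of Koopman eigenfunctions such that
\begin{equation}\label{lip}
|H(\phi_te^{g_v}x)-H(\phi_tx)|\le\|v\|\quad\forall t,v,x.
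\end{equation}
Moreover, $d=\rho$.
\end{lemma}
\begin{proof}
For any continuous $H$, the function $H(\phi_{-t}x)$ satisfies \eqref{diss} if and only if
\begin{equation}\label{lip2}
H(\phi_tZ_ux)-H(\phi_tx)\le F(u)\quad\forall t,u,x.
\end{equation}
By \eqref{trotter} applied to $\pm v$, \eqref{lip2} implies \eqref{lip}. By the definition of $\rho$, \eqref{lip} implies that $H$ is $1$-Lipschitz for $\rho$. By Lemma \ref{lem:rho}, this in turn implies \eqref{lip2}. The three conditions are thus equivalent. Since $\cM=M$, Lemma \ref{lem:cert}(i) now gives the description of the certificates, and $d\le\rho$ follows.

Conversely, fix $a\in M$ and take $H=\rho(a,\cdot)$. Then $h(t,x)=\rho(\phi_ta,x)$ is a storage function, and $p(t)=h(t,\cdot)-h(0,\cdot)$ satisfies
\[
\|p(t)-p(t')\|=\rho(\phi_ta,\phi_{t'}a).
\]
Invariance of $\rho$ gives \eqref{iso}. The orbit of $a$ is precompact and $\rho$ is continuous, so $p$ is continuous with precompact range. Lemma \ref{lem:cert}(ii), with $q=p$, gives $\rho(a,b)=h(0,b)-h(0,a)\le d(a,b)$.
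\end{proof}

\subsection{Attainable Set Characterization: Confined Agents}
Assume (B) throughout this subsection. Waiting can now be costly, so we study the long-time cost directly. Fix $\beta>0$. For $x,y\in X$, let $k_T(x,y)$ be the smaller of $\beta$ and the infimum of $F(u)$ over the inputs that steer $x$ to $y$ in time $T$. Thus $k_T(x,y)<\beta$ implies $y\in\A^\beta(T,x)$. Concatenation gives
\begin{equation}\label{dp}
k_{T+s}(x,y)=\min\Big\{\beta,\inf_{w\in X}[k_T(x,w)+k_s(w,y)]\Big\}.
\end{equation}
Hence, in the supremum norm on $X\times X$,
\begin{equation}\label{nonexp}
\|k_{T+s}-k_{T'+s}\|\le\|k_T-k_{T'}\|\qquad(s\ge0).
\end{equation}

\begin{lemma}\label{lem:equi}
For every $\eps>0$ there are $T_0,\delta>0$ such that $|k_T(x,y)-k_{T'}(x',y')|\le\eps$ whenever $T,T'\ge T_0$ and $|T-T'|$, $\dist(x,x')$, $\dist(y,y')$ are at most $\delta$.
\end{lemma}
\begin{proof}
The linearization along the free trajectory of any $w\in X$ is controllable on $[0,1]$. Indeed, a covector that annihilates $(\phi_t^*g_j)(w)$ for all $j$ and $t\in[0,1]$ annihilates every $\ad_f^kg_j(w)$. By the inverse function theorem and compactness, there is $r>0$ such that every $w\in X$ can be steered in unit time, with fuel at most $\eps/2$, to any point within $r$ of $\phi_1w$.

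Choose an integer $l$ so large that fuel at most $\beta/l$, spent during one time unit, moves the final state by less than $r/2$ from the free one. Set $T_0=2l$.

Let $u$ steer $x$ to $y$ in time $T$ with $F(u)<\beta$. Truncating $u$ or extending it by zero to length $T'$ adds no fuel and moves $y$ by $O(\delta)$. We may therefore assume $T'=T$. Let $x(\cdot)$ be the trajectory. There are intervals $[a,a+1]\subseteq[0,l]$ and $[b,b+1]\subseteq[T-l,T]$ on each of which $u$ spends at most $\beta/l$.

Run $u$ forward from $x'$ until time $a$, reaching $w\in X$. Run it backward from $y'$ until time $b+1$, reaching $w'$. Both runs last at most $l$. Hence, for $\delta$ small in terms of $l$ and $r$, the point $x(a+1)$ is within $r$ of $\phi_1w$, and $w'$ is within $r$ of $\phi_1x(b)$. Replace $u$ on the two intervals by transfers from $w$ to $x(a+1)$ and from $x(b)$ to $w'$. The new input steers $x'$ to $y'$ with fuel at most $F(u)+\eps$.

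This proves $k_{T'}(x',y')\le k_T(x,y)+\eps$ when $k_T(x,y)<\beta$. The inequality is trivial otherwise, and the reverse one follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:limit}
There are times $\tau_j\to\infty$ such that $k_{\tau_j+t}(x,y)\to\kappa_t(x,y)$ uniformly on compact subsets of $\R\times X\times X$. The limit is uniformly continuous, and $t\mapsto\kappa_t$ is almost periodic in $C(X\times X)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:equi} and the diagonal argument of Arzel\`a and Ascoli, every sequence of times tending to infinity has a subsequence along which such convergence holds, with a uniformly continuous limit.

Choose $T_j\to\infty$ such that $k_{T_j}$ converges uniformly and $\tau_j:=T_{j+1}-T_j\to\infty$. Then $\eps_j:=\|k_{T_{j+1}}-k_{T_j}\|\to0$. By \eqref{nonexp}, $\|k_{t+\tau_j}-k_t\|\le\eps_j$ for $t\ge T_j$. Pass to a subsequence along which $k_{\tau_j+t}$ converges to some $\kappa_t$. In the limit, $\|\kappa_{t+\tau_j}-\kappa_t\|\le\eps_j$ for all $j$ and all real $t$, and $\kappa$ satisfies \eqref{nonexp}.

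For any real $s$, taking $j$ with $s+\tau_j\ge0$ gives
\[
\|\kappa_{t+s}-\kappa_{t'+s}\|\le2\eps_j+\|\kappa_t-\kappa_{t'}\|.
\]
Letting $j\to\infty$ yields \eqref{iso}. The functions $\kappa_t$ are bounded and equicontinuous, so they form a precompact set.
\end{proof}

\begin{lemma}\label{lem:kappa}
For all $x,y,z\in X$, $\kappa_0(x,z)\le d(x,y)+\kappa_0(y,z)$.
\end{lemma}
\begin{proof}
Fix $z$ and let $h(t,x):=-\kappa_{-t}(x,z)$. Passing to the limit in \eqref{dp} shows that $h$ is a storage function. It is almost periodic by Lemma \ref{lem:limit}. The claim follows from Lemma \ref{lem:cert}(ii) once we show that $\Delta_p\le\Delta_q$.

Fix $\delta>0$. The forward limit set of each point of $X$ carries an invariant probability measure, so it meets $\cM$. By compactness, there is $S$ such that every free trajectory in $X$ comes within $\delta/2$ of $\cM$ by time $S$. An input with fuel at most $\beta$ spends at most $\beta/l$ on one of the first $l$ consecutive intervals of length $S$. Hence, for a large fixed $l$, every trajectory with fuel at most $\beta$ comes within $\delta$ of $\cM$ by time $lS$.

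Suppose that $\kappa_t(x,z)<\beta$. Take trajectories from $x$ to $z$ of duration $\tau_j+t$ whose fuel tends to $\kappa_t(x,z)$. For large $j$, the $j$th one passes through a point $w_j$ within $\delta$ of $\cM$ at a time $s_j\le lS$, having spent fuel $F_j$. Along a subsequence, $(w_j,s_j,F_j)\to(w,s,F_\infty)$. Splitting these trajectories at $s_j$ gives
\[
F_\infty+\kappa_{t-s}(w,z)\le\kappa_t(x,z).
\]
Using their first parts in \eqref{dp} gives, for every real $\tau$,
\[
\kappa_{t+\tau}(x,z)\le F_\infty+\kappa_{t+\tau-s}(w,z).
\]
Therefore
\[
\kappa_{t+\tau}(x,z)-\kappa_t(x,z)\le\kappa_{t-s+\tau}(w,z)-\kappa_{t-s}(w,z).
\]
Since $\kappa$ is uniformly continuous and $\delta$ is arbitrary, the left side is at most $\Delta_q(\tau)$. This bound is trivial if $\kappa_t(x,z)=\beta$. Applying it also to $-\tau$ gives $\Delta_p(\tau)\le\Delta_q(\tau)$.
\end{proof}

\section{Consensus Region}
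The role played in \cite{rpmk} by a strip of velocities is played here by the set
\[
\mathcal X_c^\beta:=\{y\in X\mid d(x_{i0},y)\le\beta,\ i=1,\dots,N\}.
\]

\begin{lemma}\label{lem:region}
Let Assumption \ref{as} hold. If consensus is possible with budget $\beta$, then $\mathcal X_c^\beta\neq\emptyset$. If $\mathcal X_c^{\beta'}\ne\emptyset$ for some $\beta'<\beta$, then consensus is possible with budget $\beta$.
\end{lemma}
\begin{proof}
Let the agents meet at $\bar x$ at time $T$, and let $K$ be the compact closure of the forward orbit of $\bar x$. Every certificate $h$ satisfies
\[
h(t,\phi_{t-T}\bar x)\le h(0,x_{i0})+\beta
\]
for all $t\ge T$ and all $i$. Given finitely many certificates, Dirichlet's approximation theorem provides $t_j\to\infty$ with $e^{\ii\omega t_j}\to1$ for all of their frequencies. A limit point $y\in K$ of $\phi_{t_j-T}\bar x$ then satisfies $h(0,y)\le\min_ih(0,x_{i0})+\beta$ for each of them. The closed subsets of $K$ defined by these inequalities thus have the finite intersection property. Any point common to all of them lies in $\mathcal X_c^\beta$.

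Conversely, let $y\in\mathcal X_c^{\beta'}$. In case (A), the set $O_0:=\{y'\mid\max_i\rho(x_{i0},y')<\beta\}$ is open, and it contains $y$ by Lemma \ref{lem:dual}. Applying Lemma \ref{lem:dense} once for each agent gives nonempty open sets $O_0\supseteq O_1\supseteq\dots\supseteq O_N$ with $\phi_TO_i\subseteq\A^\beta(T,x_{i0})$ for all large $T$. Every point of $\phi_TO_N$ is then a consensus point.

In case (B), let $z$ be a limit point of $\phi_{\tau_j}y$. Since $k_{\tau_j}(y,\phi_{\tau_j}y)=0$, we have $\kappa_0(y,z)=0$. Lemma \ref{lem:kappa} gives $\kappa_0(x_{i0},z)\le\beta'$ for every $i$. Hence, for large $j$, $k_{\tau_j}(x_{i0},z)<\beta$ for every $i$, and all agents can reach $z$ at time $\tau_j$.
\end{proof}

The main result is now immediate.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, for every $N$ and all initial states in $X$,
\begin{equation}\label{formula}
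\beta^*=\inf_{y\in X}\ \max_{1\le i\le N}d(x_{i0},y),
\end{equation}
with $d$ given by \eqref{d}. Consensus in finite time is possible with every budget larger than this number and with no smaller budget.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:region}, $\beta^*$ is the infimum of those $\beta$ for which $\mathcal X_c^\beta\ne\emptyset$. This infimum is the right side of \eqref{formula}.
\end{proof}

A first consequence is that only an eigenfunction with nonzero frequency can make simultaneous arrival cost extra fuel.

\begin{corollary}
Let Assumption \ref{as} hold with $\Lambda=\{0\}$. If the agents can reach a common point with budget $\beta$, possibly at different times, then consensus is possible with every larger budget.
\end{corollary}
\begin{proof}
Certificates do not depend on $t$. By \eqref{diss}, the common point lies in $\mathcal X_c^\beta$.
\end{proof}

\begin{theorem}\label{thm:koop}
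For conservative agents, i.e., under Assumption \ref{as}(A), the following hold.

(i) In \eqref{formula}, $d(x,y)$ is the supremum of $H(y)-H(x)$ over the real-valued finite sums $H$ of Koopman eigenfunctions that satisfy \eqref{lip}. It is a finite continuous pseudometric. Neither $d$ nor $\beta^*$ depends on the input bound $\bar u$.

(ii) Consensus is possible with every positive budget if and only if $\psi(x_{10})=\dots=\psi(x_{N0})$ for every Koopman eigenfunction $\psi$ satisfying $|\psi(e^{g_v}x)-\psi(x)|\le\|v\|$ for all $v$ and $x$.

(iii) If $M$ is compact and the drift is weakly mixing for its invariant volume, then $\beta^*=0$ for all $N$ and all initial states.
\end{theorem}
\begin{proof}
Part (i) follows from Lemmas \ref{lem:rho} and \ref{lem:dual}, since $\rho$ does not involve $\bar u$.

By \eqref{formula} and (i), $\beta^*=0$ if and only if every $H$ in (i) is constant on the initial states. The coefficients $\psi_\omega=\Mean_te^{\ii\omega t}H\circ\phi_{-t}$ of such an $H$ satisfy the inequality in (ii), by \eqref{lip}. Conversely, the real and imaginary parts of any $\psi$ as in (ii) are functions $H$ as in (i). This proves (ii).

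A weakly mixing flow has only constant eigenfunctions, which gives (iii).
\end{proof}

\begin{remark}
The rank condition in (B) cannot be weakened to the one in (A). Consider
\[
\dot a=-a+u,\qquad\dot b=b-b^3+a^2,\qquad|u|\le1,
\]
on the forward invariant set $X=[-1,1]\times[-2,2]$. It is strongly accessible, since $g=\partial_a$ and $[g,[f,g]]=-2\partial_b$. An agent starting at $(0,0)$ never enters $b<0$. An agent starting at $y=(0,-1)$ has $|a|\le\beta$, so it cannot cross $b=-1/2$ if $\beta^2<3/8$. Thus $\beta^*>0$ for this pair. However, $\cM$ consists of three equilibria, so certificates do not depend on $t$. They are continuous and do not increase along the free trajectories from $(0,-\eps)$, which tend to $y$. Hence the right side of \eqref{formula} is zero.
\end{remark}

\section{Minimum time consensus}
Let $\bar t_f$ be the infimum of the times at which $\bigcap_i\A^\beta(T,x_{i0})\neq\emptyset$. We ask how much of the reduction to small subgroups in \cite{rpmk} survives.

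\subsection{Subgroups of agents}
\begin{proposition}\label{prop:helly}
For conservative agents, the threshold of the pair $(i,j)$ is $\beta^*_{ij}=d(x_{i0},x_{j0})/2$, and
\[
\max_{i,j}\beta^*_{ij}\le\beta^*\le2\max_{i,j}\beta^*_{ij}.
\]
The factor $2$ is optimal. Moreover, there is an agent model satisfying both (A) and (B) for which neither $\beta^*$ nor $\bar t_f$ is the maximum of its values over subgroups of any fixed size.
\end{proposition}
\begin{proof}
A word of cost $c$ can be split into two words of cost $c/2$, dividing one impulse if necessary. With the triangle inequality, this gives the value of $\beta_{ij}^*$. The lower bound on $\beta^*$ is clear, and the upper bound follows by taking $y=x_{10}$ in \eqref{formula}.

For $\dot\theta=1+u$ on $\R/2\pi\mathbb Z$ with $|u|\le1$, the attainable sets are arcs of half-length $\min(\beta,T)$. Thus $N\geq3$ equally spaced agents can meet if and only if $\min(\beta,T)\ge\pi(1-1/N)$. Any $N-1$ of them need only $\pi(1-2/N)$, and any two need at most $\pi/2$. Letting $N$ grow proves the remaining claims.
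\end{proof}

\subsection{Minimum time consensus for $N$ agents}
Although every agent may matter, a fixed fuel margin bounds the minimum time independently of the number of agents.

\begin{theorem}\label{thm:time}
Let Assumption \ref{as} hold, let $K\subseteq X$ be compact, and let $0\le\beta'<\beta$. There is $\bar T<\infty$ such that every group of any size, with initial states in $K$ and $\beta^*\le\beta'$, can reach consensus with budget $\beta$ by time $\bar T$.
\end{theorem}
\begin{proof}
Put $\eps=(\beta-\beta')/4$. In case (A), Lemma \ref{lem:acc} and compactness give a finite set $P$ such that every $x\in K$ satisfies $Z_ux\in P$ for some $u$ supported in $[0,1]$ with $F(u)\le\eps$. With these inputs, the agents occupy a subset of $\phi_1P$ at time $1$. By Lemma \ref{lem:rho} and \eqref{formula}, this subset has threshold at most $\beta'+\eps$, so it can reach consensus with budget $\beta'+2\eps$. There are finitely many such subsets, so one time serves them all. Each agent spends at most $\beta'+3\eps$ in total.

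In case (B), take $T_0,\delta$ from Lemma \ref{lem:equi}, and a finite $\delta$-net $P$ of $X$. Choose $\bar T\ge T_0$ such that every subset of $P$ that can reach consensus with budget $\beta'+2\eps$ can do so at time $\bar T$. For the given group, there are $T\ge T_0$ and $y$ with $k_T(x_{i0},y)<\beta'+\eps$ for all $i$. By Lemma \ref{lem:equi}, the nearest net points $p_i$ satisfy $k_T(p_i,y)<\beta'+2\eps$. They can therefore meet at some $\bar y$ at time $\bar T$ with budget $\beta'+2\eps$. A second use of Lemma \ref{lem:equi} gives $k_{\bar T}(x_{i0},\bar y)\le\beta'+3\eps<\beta$ for all $i$.
\end{proof}

\section{Examples}

\subsection{Anharmonic oscillators}
Let $\ddot q=-V'(q)+u$, with fuel $\int|u|\,dt$. Here $V$ is smooth, $V(0)=0$, $qV'(q)>0$ for $q\ne0$, and $V\to\infty$ as $|q|\to\infty$. Then (A) holds. Free orbits are labeled by their \emph{peak speed} $s=\sqrt{\dot q^2+2V(q)}$. Let $P(s)$ be the period.

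\begin{proposition}
If $P$ is not constant on any interval, then $\beta^*=(s_{\max}-s_{\min})/2$, where $s_{\max}$ and $s_{\min}$ are the extreme initial peak speeds.
\end{proposition}
\begin{proof}
An eigenfunction with frequency $\omega\ne0$ would vanish on every orbit with $\omega P(s)\notin2\pi\mathbb Z$. These orbits are dense, so no such eigenfunction exists. Thus each $H$ in Theorem \ref{thm:koop} is a function of $s$. Condition \eqref{lip} at $q=0$ makes this function $1$-Lipschitz, and $H=\pm s$ satisfies \eqref{lip}. Hence $d=|s-s'|$, and \eqref{formula} gives the claim.
\end{proof}

This is the threshold of \cite{rpmk} with peak speeds in place of velocities. It applies to $V=q^2/2+\eps q^4$ for every $\eps>0$, so two such oscillators in antiphase have $\beta^*=0$. For $\eps=0$, the maps $\phi_{-t}e^{g_v}\phi_t$ are the translations of length $|v|$, so $d$ is the Euclidean distance and the same pair has $\beta^*=s$.

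\subsection{Tumbling spacecraft}
Consider the full rigid-body model
\begin{equation}\label{rb}
\dot R=R\,[J^{-1}\Pi]_\times,\qquad\dot\Pi=\Pi\times J^{-1}\Pi+u.
\end{equation}
Here $R\in SO(3)$ is the attitude, $\Pi\in\R^3$ is the body angular momentum, and $[\cdot]_\times$ is the cross-product matrix. Let $J^{-1}=\mathrm{diag}(a_1,a_2,a_3)$ with $a_1>a_2>a_3>0$, and measure torque in the Euclidean norm. Fuel-optimal reorientation of a single spacecraft has been studied numerically, e.g., in \cite{martz,seywald}. Here the spacecraft start in arbitrary tumbling states and must match both attitude and spin.

The drift preserves $r:=|\Pi|$, the spatial momentum $L:=R\Pi$, and the product of Haar and Lebesgue measure. The fields $g_j$ and $[f,g_j]$ span every tangent space. Hence (A) holds.

For a unit vector $\xi$, define $\vartheta(\xi)\in[0,\pi/2]$ by
\[
\mathcal E(\xi):=\textstyle\sum_ka_k\xi_k^2=a_3\cos^2\vartheta+a_1\sin^2\vartheta.
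\]
The separatrix $\{\mathcal E=a_2\}$ consists of two great circles, on which $\vartheta=\vartheta_s$ with $\sin^2\vartheta_s=(a_2-a_3)/(a_1-a_3)$. It cuts the sphere into four lunes, centered at $\pm e_1$ and $\pm e_3$.

Let $\mathcal T$ be the metric star with one leg for each lune. The legs of $\pm e_3$ have length $\vartheta_s$, and those of $\pm e_1$ have length $\pi/2-\vartheta_s$. Its distance $d_{\mathcal T}$ is always less than $\pi$. Let $\eta(\xi)\in\mathcal T$ be the point at distance $|\vartheta(\xi)-\vartheta_s|$ from the hub, on the leg of the lune containing $\xi$. The separatrix is sent to the hub. The drift preserves $\eta:=\eta(\Pi/r)$.

\begin{theorem}\label{thm:rigid}
For the spacecraft \eqref{rb} with Euclidean fuel cost and any torque bound, \eqref{formula} holds with
\begin{align*}
d(x,x')&=\sqrt{r^2+r'^2-2rr'\cos\Theta},\\
\Theta&:=\max\{\angle(L,L'),\ d_{\mathcal T}(\eta,\eta')\},
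\end{align*}
where the term containing $\Theta$ is zero if $rr'=0$.
\end{theorem}
\begin{proof}
Denote the proposed expression by $D$. By Lemma \ref{lem:dual}, we must show that $\rho=D$.

\emph{Step 1: $D\le\rho$.} Since $\sum_k(a_1-a_k)(a_k-a_3)\xi_k^2\ge0$, the gradient on the sphere satisfies
\[
|\nabla\mathcal E|^2=4\Big(\sum_ka_k^2\xi_k^2-\mathcal E^2\Big)\le4(a_1-\mathcal E)(\mathcal E-a_3).
\]
The right side equals $(d\mathcal E/d\vartheta)^2$, so $\vartheta$ is $1$-Lipschitz. An arc joining different lunes crosses the separatrix. Hence $d_{\mathcal T}(\eta(\xi),\eta(\xi'))\le\angle(\xi,\xi')$.

Now $D=\max\{|L-L'|,D_0\}$, where $D_0$ is the distance between $(r,\eta)$ and $(r',\eta')$ in the Euclidean cone over $\mathcal T$ \cite[Sec.~3.6]{bbi}. The last inequality gives $D_0\le|\Pi-\Pi'|$. Thus $D$ is a continuous invariant pseudometric. An impulse $v$ changes both $L$ and $\Pi$ by vectors of length $|v|$, so $D(x,e^{g_v}x)\le|v|$. Therefore $D\le\rho$.

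\emph{Step 2: states with the same $L\neq0$ and the same $\eta$ have $\rho=0$.} Write $x^\lambda:=(R,\lambda\Pi)$. Then $\phi_t(x^\lambda)=(\phi_{\lambda t}x)^\lambda$ and $\rho(x,x^\lambda)\le|\lambda-1|r$. With $\lambda=1+s/t$, invariance gives
\begin{align*}
\rho(x,\phi_sx)&=\rho(\phi_tx,\phi_{\lambda t}x)\\
&\le\rho(\phi_tx,\phi_t(x^\lambda))+\rho((\phi_{\lambda t}x)^\lambda,\phi_{\lambda t}x)\\
&\le2r|s|/t.
\end{align*}
Letting $t\to\infty$ shows that $\rho$ vanishes along each free orbit, and hence on its closure.

Fix $r$ and a lune. Apart from its center, each level set of $\mathcal E$ in the lune is a periodic orbit of $\Pi/r$, with some period $P$. After one period the body has turned about $L$ by the angle $r\mathcal EP-\Sigma$, where $\Sigma$ is the signed solid angle enclosed by the orbit \cite{mont}. This angle is analytic in $\mathcal E$. It is not constant, since $\Sigma$ is bounded and $P\to\infty$ at the separatrix. It is therefore an irrational multiple of $2\pi$ for a dense set of orbits.

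For these orbits, and by continuity for all $\Pi\ne0$, we get $\rho((R,\Pi),(QR,\Pi))=0$ for every rotation $Q$ about $L$. Thus $\rho$ depends on a state only through $(L,\Pi)$. Each fiber of $\eta$ is a single orbit of $\Pi/r$, except for the separatrix. The separatrix consists of $\pm e_2$ and four orbits, each of which has both points in its closure. The claim follows.

\emph{Step 3: $\rho\le D$.} By Step 2, we may describe states with $r>0$ by $(r,\nu,\eta)$, where $\nu=L/r$. Suppose first that $\eta$ and $\eta'$ lie on one closed leg and that $\angle(\nu,\nu')=d_{\mathcal T}(\eta,\eta')=\alpha$. On the circle $\xi_2=0$, $\vartheta$ is the angle from the $e_3$ axis, so an arc of this circle maps isometrically onto the leg. Choose $\xi,\xi'$ on this arc over $\eta,\eta'$. Since $\angle(\xi,\xi')=\alpha$, some $R\in SO(3)$ satisfies $R\xi=\nu$ and $R\xi'=\nu'$. A single impulse joins $(R,r\xi)$ to $(R,r'\xi')$. Hence
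\begin{equation}\label{chord}
\rho(x,x')\le\sqrt{r^2+r'^2-2rr'\cos\alpha}.
\end{equation}

In general, by continuity we may assume $rr'>0$ and $0<\Theta<\pi$. Join $\nu$ to $\nu'$ and $\eta$ to $\eta'$ by unit-speed piecewise geodesic paths $\nu(\theta)$ and $\eta(\theta)$, $0\le\theta\le\Theta$. The shorter path is lengthened by moving back and forth. Let $r(\theta)$ describe, in planar polar coordinates, the straight segment from $(r,0)$ to $(r',\Theta)$. Its length is $D$.

Divide $[0,\Theta]$ at the corners of both paths and at each passage through the hub. By \eqref{chord}, the $\rho$-distance between consecutive states $(r(\theta),\nu(\theta),\eta(\theta))$ is at most the length of the corresponding piece of the segment. Summing gives $\rho\le D$.
\end{proof}

The threshold for $N$ spacecraft is thus an explicit minimax over $(L,\eta)\in\R^3\times\mathcal T$. If they all spin about the body axis $+e_3$, it is the radius of the smallest ball containing their momenta $L_i$.

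As a second case, take principal inertias $(2,3,4)$, so that $\sin^2\vartheta_s=1/3$. Let two spacecraft have the same $L$, one spinning about $+e_3$ and the other about $-e_3$. Then $\Theta=2\vartheta_s$, and Proposition \ref{prop:helly} gives $\beta^*=r/\sqrt3$. This is about $42\%$ less than the fuel $r$ that each would need to come to rest.

\section{Conclusions}
For conservative and confined nonlinear agents satisfying the rank conditions of Assumption \ref{as}, we determined the exact fuel threshold for consensus in finite time. Recurrence and almost periodicity take the place of the explicit convex attainable sets of the double integrator. In the conservative case, fuel is needed only to remove disagreement in Koopman eigenfunctions, and this gives closed-form distances for oscillators and spacecraft. The bound obtained on the minimum time is independent of $N$ but is not explicit. Its growth as the budget decreases to the threshold, and feasibility at the threshold itself, remain open.

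\end{document}
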